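# Straightness Without Isotropy: Affine-Invariant Thresholds for Two-Step Rectified Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Started from independent standard Gaussian noise, population two-step rectified flow (2-RF) is known to be straight for strongly log-concave targets with condition number below $e^{4\pi}$, and for isotropic Gaussian mixtures with squared normalized diameter below $16\pi$. Both conditions exclude strongly anisotropic targets. We study how far they can be made affine invariant.

In every dimension, we prove straightness for all invertible linear images of log-concave laws with condition number at most $10^4$, and for all finite Gaussian mixtures with a common covariance and squared Mahalanobis diameter below $16\sqrt2$. The known constants do not survive this extension. We construct non-straight examples with affine condition number below $2\cdot10^5<e^{4\pi}$ in dimension three, and with squared Mahalanobis diameter at most $40+\varepsilon<16\pi$ in high dimension. The optimal dimension-free thresholds are characterized exactly by one-dimensional variational problems, which we bound but do not solve in closed form. Finally, the common covariance cannot be relaxed: six centered Gaussians with covariances arbitrarily close to the identity can give a non-straight coupling.

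**Keywords:** rectified flow; straightness; affine invariance; quadratic constraints.

## 1 Introduction

Rectified flow (RF) generates samples by solving an ODE, and retrains on its own endpoint pairs in order to straighten the trajectories [7]. A straight flow can be simulated in one step. It is therefore natural to ask for which targets a single retraining is enough.

**Rectified flows.** Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim p_1$ be independent, and put $X_t=(1-t)X_0+tX_1$. The first rectified flow solves
$$\dot Z_t=v_t(Z_t),\qquad v_t(z)=\mathbb E[X_1-X_0\mid X_t=z].$$
Write $T:Z_0\mapsto Z_1$ for its endpoint map. Then 2-RF is the same construction applied to the pair $(X_0,T(X_0))$.

Pham, Roy, Rinaldo and Sarkar [9] prove that 2-RF is straight in two settings. The first is $p_1=e^{-V}$ with $mI\preceq\nabla^2V\preceq LI$ and $L/m<e^{4\pi}$. The second is $p_1=\sum_j\pi_j\mathcal N(\mu_j,\sigma^2I)$ with $\max_{i,j}|\mu_i-\mu_j|^2<16\pi\sigma^2$. They show that both constants are optimal for $d\ge3$.

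These hypotheses are tied to the Euclidean metric, and stretching the data along one axis eventually violates them. Yet every Gaussian target is straight, however ill-conditioned it is [2]. This raises two questions.

(i) Is straightness controlled by the condition number after the best linear preconditioning, and by the Mahalanobis diameter?

(ii) If so, are the thresholds still $e^{4\pi}$ and $16\pi$?

We answer yes to the first question and no to the second.

1. We give a dimension-free straightness criterion that allows arbitrary anisotropy (Theorem 3.1). The noise need not be adapted to the data. The criterion is exact for both classes, apart from the boundary case (Theorem 4.1).

2. We bound the resulting thresholds from both sides (Theorems 3.2, 3.3, 4.2 and 4.3):

| Parameter | Euclidean threshold [9] | Affine-invariant threshold |
|---|---|---|
| condition number | $e^{4\pi}\approx286751$ | $10^4<\kappa_\star<2\cdot10^5$ |
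| squared diameter | $16\pi\approx50.3$ | $16\sqrt2\le\Delta_\star^2\le40$ |

3. We show that no diameter threshold remains once the component covariances may differ, even arbitrarily slightly (Theorem 4.4).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the Loewner order and $DT$ for the Jacobian of $T$. A prime denotes differentiation in the time $s$ introduced below.

## 2 Background and Preliminaries

### 2.1 Straight couplings

The chord map is $\mathsf H_t(z)=(1-t)z+tT(z)$.

**Definition 1.** We say that *2-RF is straight* if, for almost every $t$, the displacement $T(X_0)-X_0$ is almost surely a measurable function of $\mathsf H_t(X_0)$.

This is the notion of straight coupling used in [7, 9]. It holds whenever $\mathsf H_t$ is continuous and injective for all $t\in(0,1)$.

We use the time $s=t^2/(t^2+(1-t)^2)$ and the state $z=Z_t/\sqrt{t^2+(1-t)^2}$. Let $\varrho_s$ be the density of $Y_s=\sqrt sX_1+\sqrt{1-s}X_0$. By Tweedie's formula, $T$ is the time-one map of $z'=u_s(z)$, where
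$$u_s(z)=\frac{z+\nabla\log\varrho_s(z)}{2s}=\frac{\mathbb E[X_1\mid Y_s=z]-\sqrt s\,z}{2\sqrt s\,(1-s)}.\tag{2.1}$$

### 2.2 Two affine-invariant classes

**Definition 2.** In the following classes, the dimension and the matrix $\Lambda\succ0$ are arbitrary.

- $\mathcal L(\kappa)$ consists of the densities $e^{-V}$ with $V\in C^2$ and $\kappa^{-1/2}\Lambda\preceq\nabla^2V\preceq\kappa^{1/2}\Lambda$. Its *level* is $\gamma=\kappa^{1/2}+\kappa^{-1/2}$.
- $\mathcal G(\Delta)$ consists of the finite mixtures $\sum_j\pi_j\mathcal N(\mu_j,\Lambda^{-1})$ with $|\Lambda^{1/2}(\mu_i-\mu_j)|\le\Delta$ for all $i,j$. Its *level* is $\gamma=\Delta^2/4$.

These are exactly the invertible linear images of the two families in [9]. RF commutes with an invertible affine map applied to both endpoints, so our positive results hold for every nondegenerate Gaussian source. After a rotation, we always take $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

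**Related work.** Bansal et al. [2] connect straightness with injectivity of the chord map, and treat Gaussian targets and certain isotropic mixtures. The sufficient condition $L/m<e^{4\pi}$ also appears in Wang et al. [11], who pass to other Gaussian sources by whitening the source. The criterion of [9] requires the velocity Jacobians to commute or to have a small integrated spectral spread. On $\mathcal L(\kappa)$ and $\mathcal G(\Delta)$ they need not commute, and that spread is unbounded.

We instead use the multiplier method of robust control [8], which was applied to strongly convex functions in [6]. Its exactness in unrestricted dimension parallels performance estimation [10]. From [9] we take the degree argument for non-straightness, and the idea of using an extra coordinate as a clock along a far-out trajectory.

## 3 Quadratic constraints and straightness

### 3.1 A one-dimensional criterion

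For $\lambda>0$ and a scalar function $x\in C^1[0,1]$, we define two functions $E_\lambda[x]\ge0$ and $F_\lambda[x]$ of $s$. In the log-concave case,
$$g=x-2sx',\quad y=x+2(1-s)x',\qquad E_\lambda[x]=\frac{g^2}{\lambda}+\lambda y^2,\quad F_\lambda[x]=gy.\tag{3.1}$$
In the mixture case, with $d_\lambda=s+(1-s)\lambda$,
$$w=\frac{2d_\lambda x'-(1-\lambda)x}{\sqrt\lambda},\quad v=\frac{\sqrt\lambda\,x}{d_\lambda},\qquad E_\lambda[x]=w^2,\quad F_\lambda[x]=wv.\tag{3.2}$$
In both cases put $q^\gamma_\lambda=E_\lambda-\gamma F_\lambda$.

**Lemma 3.1.** *Let $p_1$ belong to either class, at level $\gamma$. If $x=(x_1,\dots,x_d)$ is the difference of two trajectories of (2.1), then $x\in C^1[0,1]$ and*
$$\sum_iq^\gamma_{\lambda_i}[x_i]\le0\quad\text{on }[0,1].$$

After a rescaling of the target, two crossing chords give $x(1)=-x(0)$. We therefore set
$$\mathcal X=\{x\in C^1([0,1];\mathbb R):x(1)=-x(0)\}.$$

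**Definition 3.** A level $\gamma\ge0$ is *certified* if there is a finite positive measure $\nu\neq0$ on $[0,1]$ such that
$$\int q_\lambda^\gamma[x]\,d\nu\ge0\qquad\text{for all }\lambda>0\text{ and }x\in\mathcal X.$$
For each class, let $\gamma_\star$ be the supremum of the certified levels. Let $\kappa_\star$ and $\Delta_\star$ be the corresponding parameters.

One measure must serve all scales $\lambda$ simultaneously. Since $E_\lambda\ge0$, every level below a certified one is certified.

**Theorem 3.1 (Straightness criterion).** *If $p_1$ belongs to either class at a level $\gamma<\gamma_\star$, then $\mathsf H_t$ is injective for every $t\in(0,1)$. In particular, 2-RF is straight.*

### 3.2 Straightness for anisotropic log-concave targets

**Theorem 3.2.** *In the log-concave case the level $101$ is certified. Hence 2-RF is straight for every $p_1\in\mathcal L(10^4)$.*

For example, take independent log-concave factors with condition numbers at most $10^4$, and mix them by any invertible matrix. The theorem applies regardless of the singular values of that matrix.

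### 3.3 Straightness for mixtures with a common covariance

**Theorem 3.3.** *In the mixture case the level $4\sqrt2$ is certified. Hence 2-RF is straight for every $p_1\in\mathcal G(\Delta)$ with $\Delta^2<16\sqrt2$.*

The weights, the number of components and the common covariance are unrestricted. The results of this section are proved in Appendix A.

## 4 Sharpness of the criterion

### 4.1 A criterion for non-straightness

A *witness of size $n$* at level $\gamma$ consists of $\lambda_1,\dots,\lambda_n>0$ and $x_1,\dots,x_n\in\mathcal X$ such that $\sum_iq^\gamma_{\lambda_i}[x_i]<0$ on all of $[0,1]$. A level with a witness cannot be certified.

**Proposition 4.1.** *If there is a witness of size $n$ at level $\gamma$, then the class of that level contains a target on $\mathbb R^{n+1}$ for which 2-RF is not straight.*

**Theorem 4.1.** *For either class and every level $\gamma>\gamma_\star$, the class contains a target, in some finite dimension, for which 2-RF is not straight.*

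Thus $\kappa_\star$ and $\Delta_\star$ are the exact dimension-free thresholds. Both statements are proved in Appendix B. The examples below are constructed in Appendix C.

### 4.2 Non-straight log-concave targets below $e^{4\pi}$

**Theorem 4.2.** *For some $\kappa<2\cdot10^5$, the class $\mathcal L(\kappa)$ contains a target on $\mathbb R^3$ for which 2-RF is not straight.*

The witness has two scales. Their mismatch supplies extra rotation near both ends of the flow, at no cost in the affine condition number.

### 4.3 Non-straight mixtures below $16\pi$

**Theorem 4.3.** *For every $\Delta^2>40$, the class $\mathcal G(\Delta)$ contains a target, in a dimension depending on $\Delta$, for which 2-RF is not straight.*

Here the mechanism is a cascade. A perturbation is passed through a long sequence of ever finer scales. When $\Delta^2>40$, it grows fast enough to reverse the coarsest coordinate late in the flow.

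The last result shows that Theorem 3.3 does not extend to approximately equal covariances, even when all means coincide.

**Theorem 4.4.** *For every $\eta>0$ there is a mixture $\sum_{j=1}^6\pi_j\mathcal N(0,\Sigma_j)$ on $\mathbb R^3$, with $\|\Sigma_j-I\|\le\eta$ for all $j$, for which 2-RF is not straight.*

## 5 Conclusion

Anisotropy lowers both straightness thresholds of [9], but only by bounded factors. Unequal component covariances remove the mixture threshold altogether. The values of $\kappa_\star$ and $\Delta_\star$ remain open, although Definition 3 reduces each to a problem about scalar functions on an interval. As in [9], our examples are located in the tails. We show that their straightness defect is positive, and make no claim about its size.

# Appendix

## A Proofs of the results in Section 3

### A.1 Proof of Lemma 3.1

We have $x'=A(s)x$, where $A(s)$ is the average of $Du_s$ over the segment joining the two trajectories. The vectors $g,y,w,v$ are defined coordinatewise by (3.1) and (3.2).

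*Log-concave targets.* For $s<1$, differentiating (2.1) gives
$$Du_s=\frac1{2(1-s)}\Big(\frac{\Gamma}{1-s}-I\Big),\qquad\Gamma=\operatorname{Cov}(X_1\mid Y_s=z).\tag{A.1}$$
This is continuous on $[0,1)\times\mathbb R^d$. Continuity at $s=1$ follows from the first expression in (2.1), since $\varrho_s\to p_1$ in $C^2_{\rm loc}$.

For a density $e^{-\Phi}$ with uniformly positive and bounded Hessian, the Cramér–Rao and Brascamp–Lieb inequalities [4, 5] state that
$$(\mathbb E\nabla^2\Phi)^{-1}\preceq\operatorname{Cov}\preceq\mathbb E[(\nabla^2\Phi)^{-1}].$$
The posterior potential has Hessian $\nabla^2V+\tau I$, where $\tau=s/(1-s)$. Therefore
$$(\kappa^{1/2}\Lambda+\tau I)^{-1}\preceq\Gamma\preceq(\kappa^{-1/2}\Lambda+\tau I)^{-1}.$$
These bounds survive averaging. So the averaged covariance equals $(B+\tau I)^{-1}$ for some $B$ with $\kappa^{-1/2}\Lambda\preceq B\preceq\kappa^{1/2}\Lambda$, and
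$$A=\tfrac12\big((1-s)B+sI\big)^{-1}(I-B).\tag{A.2}$$
The same formula shows that $Du_s$ is uniformly bounded.

The equation $x'=Ax$ is equivalent to $By=g$. With $\tilde B=\Lambda^{-1/2}B\Lambda^{-1/2}$ and $\tilde y=\Lambda^{1/2}y$, we get
$$\sum_iq^\gamma_{\lambda_i}[x_i]=\tilde y^\top(\tilde B-\kappa^{1/2}I)(\tilde B-\kappa^{-1/2}I)\tilde y\le0.$$
The inequality extends to $s=1$ by continuity.

*Mixtures.* Put $\mathsf D=\mathsf D_s=sI+(1-s)\Lambda$. The components of $Y_s$ are $\mathcal N(\sqrt s\mu_j,\Lambda^{-1}\mathsf D)$. Let $\bar\mu$ be the posterior mean of $\mu_j$, and let $C$ be the posterior covariance of $\Lambda^{1/2}\mu_j$. Then
$$u_s=\tfrac12\mathsf D^{-1}(I-\Lambda)z+\frac{\mathsf D^{-1}\Lambda\bar\mu}{2\sqrt s},\qquad Du_s=\tfrac12\mathsf D^{-1}(I-\Lambda)+\tfrac12\mathsf D^{-1}\Lambda^{1/2}C\Lambda^{1/2}\mathsf D^{-1}.\tag{A.3}$$
In particular $Du_s$ is continuous on $[0,1]\times\mathbb R^d$. A random variable with range of length at most $\Delta$ has variance at most $\Delta^2/4$. Hence $0\preceq C\preceq\gamma I$, also after averaging. The equation $x'=Ax$ is equivalent to $w=Cv$, so
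$$\sum_iq^\gamma_{\lambda_i}[x_i]=v^\top(C^2-\gamma C)v\le0.\qquad\square$$

### A.2 Proof of Theorem 3.1

Suppose $\mathsf H_t(z)=\mathsf H_t(\tilde z)$ with $z\ne\tilde z$. Then $T(z)-T(\tilde z)=-c(z-\tilde z)$, where $c=(1-t)/t$.

Replace $X_1$ by $X_1/c$. This preserves the class. It changes the interpolation only by a time change and a scalar factor, and so replaces $T$ by $T/c$. We may thus assume $c=1$. The difference $x$ of the two trajectories then never vanishes, and each $x_i$ lies in $\mathcal X$.

Put $E=\sum_iE_{\lambda_i}[x_i]$ and $F=\sum_iF_{\lambda_i}[x_i]$, and let $\nu$ certify a level $\bar\gamma>\gamma$. Lemma 3.1 gives
$$0\le\int E\,d\nu\le\gamma\int F\,d\nu\le\frac\gamma{\bar\gamma}\int E\,d\nu.$$
Hence $E=0$ on the support of $\nu$.

In the log-concave case this is impossible, because $sy+(1-s)g=x\neq0$.

In the mixture case, $\nu$ has full support. Otherwise it vanishes on some open interval. Take $\lambda=1$ and a function $f\in\mathcal X$ equal to $e^{\bar\gamma s/4}$ to the left of that interval and to $-e^{\bar\gamma(s-1)/4}$ to its right. Then $q_1^{\bar\gamma}[f]=-\bar\gamma^2f^2/4<0$ on the support, which contradicts Definition 3.

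It follows that $w\equiv0$. Each $x_i$ is then a constant multiple of $\sqrt{d_{\lambda_i}}$, and $x_i\in\mathcal X$ forces $x=0$, a contradiction. $\square$

### A.3 Proof of Theorem 3.2

*Step 1: The measure.* Let $\gamma=101$. Cut $[0,1]$ into four intervals at the points where $\tau=s/(1-s)$ equals $e^{-2}$, $1$ and $e^2$. Take $d\nu=\frac12\varpi\,ds$, where $\varpi$ equals
$$\frac{e^2}{1-s},\qquad\frac1s,\qquad\frac1{1-s},\qquad\frac{e^2}s$$
on the successive intervals. The weight $\varpi$ is continuous and symmetric about $1/2$. The reflection $s\mapsto1-s$ exchanges $g$ with $y$, and hence $\lambda$ with $1/\lambda$. So we may assume $\lambda\ge1$.

*Step 2: Reduction to four variables.* Let $x\in\mathcal X$ and $h=\sqrt\varpi\,x$, so that $h(1)=-h(0)$. Write $r_j$ and $[h^2]_j$ for the increments of $h$ and $h^2$ over the $j$th interval.

On intervals 1 and 3, drop the term $g^2/\lambda$ and substitute $g=(x-sy)/(1-s)$. Since $\sqrt\varpi\,y=2(1-s)h'$ there, we obtain
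$$\tfrac12\varpi\,q_\lambda^\gamma[x]\ge2(1-s)^2(\lambda+\gamma\tau)h'^2-\gamma hh'.$$
By Cauchy–Schwarz, the integral over the interval is at least $\gamma(r_j^2/L_j-\frac12[h^2]_j)$, where $L_j$ is the increment of $\frac12\log(\lambda+\gamma\tau)$.

By reflection, intervals 2 and 4 contribute at least $\gamma(r_j^2/L_j+\frac12[h^2]_j)$, where $L_j$ is the decrement of $\frac12\log(\lambda^{-1}+\gamma/\tau)$. Explicitly, with $k=\gamma e^{-2}$, we have $L_2\le1$ and
$$L_1=\tfrac12\log\Big(1+\frac k\lambda\Big),\qquad L_3=\tfrac12\log\frac{\lambda+\gamma e^2}{\lambda+\gamma}\le1,\qquad L_4=\tfrac12\log(1+k\lambda).$$
Summing, and using $2h(0)=-\sum_jr_j$, gives
$$\frac1\gamma\int q_\lambda^\gamma[x]\,d\nu\ge\sum_{j=1}^4\frac{r_j^2}{L_j}+r_1(r_2+r_4)+r_3(r_4-r_2).$$

The right side is nonincreasing in each $L_j$, so we may replace the $L_j$ by upper bounds. Replace $L_2$ by $1$ and minimize over $r_1$ and $r_3$. What remains is
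$$r_2^2+\frac{r_4^2}{L_4}-\frac{L_1}4(r_2+r_4)^2-\frac{L_3}4(r_4-r_2)^2.$$
For $L_3\le1$, its first diagonal entry and its determinant are positive provided that
$$\Psi:=L_1+L_3+L_4(L_1+L_3-L_1L_3)<4.\tag{A.4}$$

*Step 3: Checking (A.4).* For $1\le\lambda\le15$, replace $L_3$ by $1$. The condition becomes $L_1+L_4<3$. It holds because
$$(1+k/\lambda)(1+k\lambda)<394<e^6.$$

For larger $\lambda$, note that $L_1$ and $L_3$ decrease in $\lambda$, while $L_4$ increases. Evaluating at the ends of each range gives the following upper bounds.

| $\lambda$ | $[15,21]$ | $[21,29]$ | $[29,42]$ | $[42,65]$ | $[65,140]$ | $[140,500]$ |
|---|---|---|---|---|---|---|
| $L_1$ | 0.324 | 0.251 | 0.194 | 0.141 | 0.096 | 0.047 |
| $L_3$ | 0.941 | 0.920 | 0.893 | 0.854 | 0.794 | 0.652 |
| $L_4$ | 2.832 | 2.993 | 3.178 | 3.396 | 3.779 | 4.415 |
| $\Psi$ | 3.985 | 3.985 | 3.991 | 3.966 | 3.966 | 3.650 |

For $\lambda\ge500$ we have $L_1+L_3\le330/\lambda$. Hence $\Psi\le330(1+L_4)/\lambda<3.6$.

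So the level $101$ is certified. Since $\mathcal L(10^4)$ has level $100.01$, Theorem 3.1 applies. $\square$

### A.4 Proof of Theorem 3.3

Give the scale $\lambda$ its own time $\theta=s/d_\lambda\in[0,1]$, and write a dot for $d/d\theta$. Note that $\theta'=\lambda/d_\lambda^2$. Under the substitution $x=\sqrt{d_\lambda}\,f(\theta)/(2\sqrt\lambda)$,
$$q^\gamma_\lambda[x]=\frac1{d_\lambda}\Big(\dot f^2-\frac\gamma2f\dot f\Big),\qquad x\in\mathcal X\iff f(1)=-\sqrt\lambda\,f(0).\tag{A.5}$$
Let $\nu$ be Lebesgue measure. With $\ell(\theta)=1+(\lambda-1)\theta=\lambda/d_\lambda$, we get
$$\int_0^1q_\lambda^\gamma[x]\,ds=\int_0^1\frac{\dot f^2-\frac\gamma2f\dot f}{\ell}\,d\theta.$$

We bound the cross term in the manner of weighted Opial inequalities [3]. Put $\rho=\sqrt\lambda$ and $\phi=\dot f/\sqrt\ell$. The boundary condition gives
$$(1+\rho)f(\theta)=\rho\int_0^\theta\dot f-\int_\theta^1\dot f.$$
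Therefore
$$\int_0^1\frac{f\dot f}\ell=\frac1{1+\rho}\iint_{\theta_1<\theta_2}K\,\phi(\theta_1)\phi(\theta_2),\qquad K=\rho\sqrt{\frac{\ell(\theta_1)}{\ell(\theta_2)}}-\sqrt{\frac{\ell(\theta_2)}{\ell(\theta_1)}}.$$
If $\lambda=1$, then $K=0$. Otherwise, direct integration and the inequality $\log\lambda/(\lambda-1)\le1/\rho$ give
$$\iint_{\theta_1<\theta_2}K^2=\frac{\lambda+1}4+\frac{\lambda\log\lambda}{2(\lambda-1)}-\rho\le\frac{(\rho-1)^2}4.$$
By Cauchy–Schwarz,
$$\Big|\int\frac{f\dot f}\ell\Big|\le\frac1{2\sqrt2}\int\frac{\dot f^2}\ell.$$
Hence $\gamma=4\sqrt2$ is certified, and Theorem 3.1 applies. $\square$

## B Proofs of Proposition 4.1 and Theorem 4.1

We first record a version of [9, Proposition 4.1] that is valid in every dimension.

**Lemma B.1.** *Suppose that $T$ is $C^1$, that $\langle T(z),z\rangle\ge0$ for large $|z|$, and that $DT(z_*)$ has an algebraically simple negative eigenvalue for some $z_*$. Then 2-RF is not straight.*

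**Proof.** The polynomial $t\mapsto\det D\mathsf H_t(z_*)$ has a simple zero in $(0,1)$, so it is negative on an interval. Fix $t$ in that interval.

For large $|z|$ we have $\langle\mathsf H_t(z),z\rangle\ge(1-t)|z|^2$. Thus $\mathsf H_t$ is properly homotopic to the identity and has degree one. By Sard's theorem, there is a regular value with a preimage near $z_*$. That preimage has negative Jacobian determinant, so there must be a second one.

Hence two disjoint open sets are mapped diffeomorphically onto the same open set. As $X_0$ has a positive density, it is not almost surely a function of $\mathsf H_t(X_0)$. Neither is $T(X_0)-X_0=(\mathsf H_t(X_0)-X_0)/t$. $\square$

**Proof of Proposition 4.1.** Let $x=(x_1,\dots,x_n)$ be the witness and $\Lambda=\operatorname{diag}(\lambda_i)$. The vector $x$ never vanishes, since at a zero every $F_{\lambda_i}[x_i]$ would be nonpositive.

*Step 1: A linear equation solved by $x$.* In the log-concave case, put
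$$\omega=\frac{\Lambda^{1/2}y}{|\Lambda^{1/2}y|},\qquad b=\frac{\Lambda^{-1/2}g}{|\Lambda^{1/2}y|}-\frac\gamma2\omega.$$
The witness inequality implies $y\ne0$ and $|b|^2<\gamma^2/4-1$. The symmetric matrix $S=b\omega^\top+\omega b^\top-\langle b,\omega\rangle I$ has norm $|b|$ and sends $\omega$ to $b$. So $B=\Lambda^{1/2}(\frac\gamma2I+S)\Lambda^{1/2}$ is continuous in $s$, satisfies $By=g$, and obeys
$$\kappa^{-1/2}\Lambda\prec B(s)\prec\kappa^{1/2}\Lambda.\tag{B.1}$$
Define $A$ by (A.2).

In the mixture case, put $b=w/\sqrt{\langle w,v\rangle}$ and $C=bb^\top$. Then $|b|^2<\gamma$ and $Cv=w$. Define $A$ by the second formula in (A.3).

In both cases $x'=Ax$. The time-one solution matrix $M$ therefore satisfies $Mx(0)=-x(0)$.

*Step 2: Making the eigenvalue simple.* Replace $A$ by $A+\eta\Pi$, where $\Pi(s)$ is the orthogonal projection onto $x(s)^\perp$. Then $x$ is still a solution. Any other solution $\xi$ becomes $e^{\eta s}\xi$ modulo $x(s)$. So the action of $M$ on $\mathbb R^n/\mathbb Rx(0)$ is multiplied by $e^\eta$, and $-1$ is a simple eigenvalue for all small $\eta>0$.

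In the log-concave case, the new generator corresponds to $B=(I-2sA)(I+2(1-s)A)^{-1}$. This still satisfies (B.1) for small $\eta$.

In the mixture case, the new $C(s)$ is the covariance of
$$m_\epsilon(s)=\epsilon_0b(s)+\sqrt{2\eta}\,\Lambda^{-1/2}\mathsf D_s\Pi(s)(\epsilon_1,\dots,\epsilon_n)^\top,$$
where $\epsilon$ is uniform on $\{\pm1\}^{n+1}$. For small $\eta$ we have $\max_{s,\epsilon}|m_\epsilon(s)|^2<\gamma$.

Fix such an $\eta$. Simple real eigenvalues persist under perturbation. By Lemma B.1, it now suffices to find targets in the class for which $T$ is a positive definite linear map plus a bounded map, and $DT$ at some point is arbitrarily close to $\operatorname{diag}(M,1)$. We write points as $(\xi,\zeta)\in\mathbb R^n\times\mathbb R$.

*Step 3: Log-concave targets.* By uniform approximation we may assume that $B$ is a polynomial in $s$. Put $G(\zeta)=\psi(\zeta)(B(\zeta^2)-\Lambda)$. Here $\psi$ is a smooth cutoff equal to $1$ on $[0,1]$, with support so close to $[0,1]$ that $\Lambda+G$ satisfies (B.1) everywhere.

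Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define
$$W(\xi,\zeta)=\tfrac12\,\chi\Big(\frac{-\log|\xi|}R\Big)\,\xi^\top G(\zeta)\xi,\qquad V_Z=\tfrac12\xi^\top\Lambda\xi+\tfrac12\zeta^2+Z^2W\Big(\frac\xi Z,\frac\zeta Z\Big).$$
The function $W$ is smooth and compactly supported. Its Hessian is $\operatorname{diag}(\chi G,0)+O(1/R)$ uniformly. Fix $R$ large. Then $p_1\propto e^{-V_Z}$ lies in $\mathcal L(\kappa)$ for every $Z$, with reference matrix $\operatorname{diag}(\Lambda,1)$.

Since $V_Z$ is even in $\xi$, the axis $\xi=0$ is invariant. Given $Y_s=(0,\zeta)$, the posterior has mode $(0,\sqrt s\,\zeta)$. Its potential has Hessian at least $cI/(1-s)$, with $c>0$ independent of $Z$. Its mean is therefore within $O(\sqrt{1-s})$ of its mode. By (2.1), the speed on the axis is $O(1/\sqrt{s(1-s)})$. So the trajectory from $(0,Z)$ satisfies $\zeta(s)=Z+O(1)$.

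Fix $s\in(0,1)$ and let $Z\to\infty$. Along this trajectory, the posterior potential centered at its mode converges locally uniformly to the quadratic with Hessian $\operatorname{diag}(B(s),1)+\tau I$. Uniform strong convexity gives convergence of the covariances. By (A.1), $Du_s\to\operatorname{diag}(A(s),0)$ boundedly. Hence $DT(0,Z)\to\operatorname{diag}(M,1)$.

Finally, fix $Z$. The potential $V_Z$ is a bounded perturbation of a quadratic. So each posterior has a uniformly bounded density relative to the corresponding Gaussian posterior, whose covariance is $O(1-s)$. The two velocities thus differ by $O(1/\sqrt{s(1-s)})$, uniformly in space. Grönwall's inequality gives $T(z)=\operatorname{diag}(\Lambda,1)^{-1/2}z+O(1)$.

*Step 4: Mixtures.* Fix $N$. For $1\le j\le N$ put $s_j=(j/N)^2$ and $m_{j\epsilon}=m_\epsilon(s_j)$. Take the common covariance $\operatorname{diag}(\Lambda^{-1},1)$, and the means and weights
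$$\mu_{j\epsilon}=(\Lambda^{-1/2}m_{j\epsilon},\,j\delta),\qquad\pi_{j\epsilon}\propto\exp\Big(\frac{s_j}2m_{j\epsilon}^\top\mathsf D_{s_j}^{-1}m_{j\epsilon}-\frac{Z\delta j^2}{2N}\Big).$$
For small $\delta>0$, the squared Mahalanobis diameter is at most $4\max|m_{j\epsilon}|^2+N^2\delta^2\le4\gamma$. By (A.3), $T$ has the required form at infinity.

By symmetry the axis is invariant, and the trajectory from $(0,Z)$ again has $\zeta(s)=Z+O(1)$. Along it, the posterior log-weight of $(j,\epsilon)$ is
$$Z\delta\Big(\sqrt s\,j-\frac{j^2}{2N}\Big)+O(1),$$
up to a common constant. Let $Z\to\infty$. For all but finitely many $s$, the posterior concentrates on the index $j$ nearest to $N\sqrt s$. Within this group the weights are proportional to
$$\exp\Big(\tfrac12m_{j\epsilon}^\top(s_j\mathsf D_{s_j}^{-1}-s\mathsf D_s^{-1})m_{j\epsilon}\Big)=1+O(1/N).$$
Letting first $Z$ and then $N$ tend to infinity, we get $Du_s\to\operatorname{diag}(A(s),0)$ in $L^1(ds)$. Hence $DT(0,Z)\to\operatorname{diag}(M,1)$. $\square$

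**Proof of Theorem 4.1.** The finite sums $\sum_iq^\gamma_{\lambda_i}[x_i]$ with $x_i\in\mathcal X$ form a convex cone in $C[0,1]$. If there is no witness, this cone misses the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems then give a nonzero positive measure that certifies $\gamma$. This is impossible for $\gamma>\gamma_\star$. So a witness exists, and Proposition 4.1 applies. $\square$

## C Proofs of Theorems 4.2–4.4

### C.1 Proof of Theorem 4.2

We construct a witness of size two. Put $b=1.465$ and $\gamma=\frac52\cosh4b<439$. Then $\kappa<\gamma^2<2\cdot10^5$.

*Step 1: A rotating solution.* With $P=s^2/\lambda+\gamma s(1-s)+\lambda(1-s)^2$, completing the square in (3.1) gives
$$q_\lambda^\gamma[x]=4P\Big(x'-\frac{P'}{4P}x\Big)^2-\frac{\gamma^2-4}{4P}x^2.$$
Let $P_1$ and $P_2$ correspond to $\lambda_1=2$ and $\lambda_2=1/2$. Define
$$U_\pm=e^{\pm2b}s+e^{\mp2b}(1-s),\qquad\Omega=\tfrac14\log(U_+/U_-).$$
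Then $P_1+P_2=\frac52U_+U_-$ and $\Omega'=\sinh(4b)/(2U_+U_-)$. Hence
$$16\,\Omega'^2P_1P_2\le\tfrac{25}4\sinh^24b<\gamma^2-4.$$
For $\beta\in[0,1]$, solve
$$x_1'=\frac{P_1'}{4P_1}x_1-\beta\Omega'x_2,\qquad x_2'=\frac{P_2'}{4P_2}x_2+\beta\Omega'x_1,\qquad x(1)=(1,1).\tag{C.1}$$
On all of $[0,1]$,
$$\sum_iq^\gamma_{\lambda_i}[x_i]=\Big(4\beta^2\Omega'^2P_1P_2-\frac{\gamma^2-4}4\Big)\Big(\frac{x_1^2}{P_1}+\frac{x_2^2}{P_2}\Big)<0.$$
It remains to choose $\beta$ so that $x(0)=-x(1)$.

*Step 2: The angle.* Since $\sinh4\Omega=(2s-1)\sinh(4b)/(U_+U_-)$, we have
$$N:=\frac18\log\frac{P_2}{P_1}=\frac14\operatorname{artanh}\Big(\frac35\cdot\frac{\sinh4\Omega}{\sinh4b}\Big).$$
On $[\frac12,1]$, the function $\Omega$ increases from $0$ to $b$, and $N$ increases from $0$ to $n=\frac14\log2$. Write the polar angle of $x$ as $\pi/4-\varphi$. By (C.1),
$$\varphi(s)=\int_s^1(\beta\Omega'+N'\cos2\varphi).$$

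Take $\beta=1$. Then $|\varphi|\le(b-\Omega)+(n-N)$. Integrating over $[\frac12,1]$, we have $\int(n-N)^2dN=n^3/3$. Integration by parts and the bound $\sinh4\Omega/\sinh4b\le e^{-4(b-\Omega)}$ give
$$\int(b-\Omega)^2dN\le\frac12\int_0^\infty r\operatorname{artanh}\big(\tfrac35e^{-4r}\big)\,dr=\frac1{32}\sum_{j\text{ odd}}\frac{(3/5)^j}{j^3}<\frac{0.61}{32}.$$
By Minkowski's inequality, $(\int\varphi^2dN)^{1/2}<0.18$. Since $\cos2\varphi\ge1-2\varphi^2$,
$$\varphi(\tfrac12)\ge b+n-2(0.18)^2>1.573>\pi/2.$$
For $\beta=0$ we have $\varphi(\frac12)\le n$. So some $\beta\in(0,1)$ gives $\varphi(\frac12)=\pi/2$, and then $x_1(\frac12)=-x_2(\frac12)$.

The function $s\mapsto-(x_2,x_1)(1-s)$ solves the same differential equations as $x$, and agrees with $x$ at $\frac12$. It therefore equals $x$, so $x(0)=(-1,-1)$. Proposition 4.1 completes the proof. $\square$

### C.2 Proof of Theorem 4.3

Put $a=\gamma/4=\Delta^2/16>5/2$. We use the substitution (A.5), in which $\theta=\tau/(\lambda+\tau)$ and
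$$s\,q_\lambda^\gamma[x]=\theta(\dot f^2-2af\dot f).$$
Let $R$ be large and put $m=\min(\tau,e^{2R})$. The constants $c$, $C$, $C_1$ and $\tau_1$ below depend only on $a$ and on the cutoff $\chi$ of Appendix B.

*Step 1: The fine scales.* Let $x_\lambda\in\mathcal X$ correspond to $f(\theta)=\theta^3-(1+\sqrt\lambda)^{-1}$. Define
$$Q=\int_1^{e^{2R}}q^\gamma_\lambda[x_\lambda]\,\lambda\,d\lambda,\qquad\text{so that}\qquad sQ=\int_1^{e^{2R}}\Big(9\theta^5-6a\theta^6+\frac{6a\theta^3}{1+\sqrt\lambda}\Big)\lambda\,d\lambda.$$
Consider
$$\Phi(U)=\int_0^U\Big(\frac9{(1+r)^5}-\frac{6a}{(1+r)^6}\Big)r\,dr,\qquad\Phi(\infty)=\frac34-\frac{3a}{10}<0.$$
The integrand is first negative and then positive, and $\Phi(U)\sim(9-6a)U^2/2$ as $U\to0$. Hence $\Phi(U)\le-c\min(U,1)^2$.

Integrated over $[0,e^{2R}]$, the first two terms in $sQ$ give $\tau^2\Phi(e^{2R}/\tau)\le-cm^2$. Omitting $[0,1]$ changes this by at most $C$. The third term contributes at most $Cm^{3/2}$. So there is $\tau_1$ such that, for all large $R$,
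$$sQ\le-cm^2/2\qquad\text{for }\tau\ge\tau_1.\tag{C.2}$$
For $\tau\le\tau_1$, the bound $\theta\le\min(1,\tau/\lambda)$ gives $sQ\le C\tau^3$. Hence $Q\le C_1$ there.

*Step 2: The coarse scale.* At $\lambda=1$, where $\theta=s$, let $x_*\in\mathcal X$ correspond to
$$f(s)=e^{as}-(1+e^a)\,\chi\Big(\frac{\log\tau}R\Big).$$
For $\tau\le e^R$ we have $q_1^\gamma[x_*]=-a^2e^{2as}\le-1$. For $\tau\ge e^R$ we have $|f'|\le C(1+m/R)$, because $(\log\tau)'\le4\tau$ and the cutoff is constant beyond $e^{2R}$. So $q_1^\gamma[x_*]\le C(1+m^2/R^2)$ there.

*Step 3: The witness.* Consider $Q+(C_1+1)q_1^\gamma[x_*]$.

- For $\tau\le\tau_1$, it is at most $-1$.
- For $\tau_1\le\tau\le e^R$, both terms are negative.
- For $\tau\ge e^R$, including $s=1$, it is negative by (C.2) once $R$ is large, since $m\ge e^R$.

The integrand defining $Q$ is continuous in $(\lambda,s)$ on a compact set, so its Riemann sums converge uniformly in $s$. Take a fine enough sum, and absorb the positive coefficients by rescaling the functions. This is a finite witness, and Proposition 4.1 applies. $\square$

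### C.3 Proof of Theorem 4.4

We use the classical fact that a product of three positive definite matrices can have negative eigenvalues [1]. Let $e$ be the third coordinate vector. Take unit vectors $n_1,n_2,n_3$ in $e^\perp$ at angles $0,\pi/3,2\pi/3$. On $e^\perp$, the matrix
$$M=(I+\beta n_3n_3^\top)(I+\beta n_2n_2^\top)(I+\beta n_1n_1^\top)$$
has trace $-\beta^3/8+O(\beta^2)$ and determinant $(1+\beta)^3$. Fix $\beta$ so large that it has two distinct negative eigenvalues. Choose $m_j$ parallel to $n_j$ with $(2j-1)|m_j|^2/36=\log(1+\beta)$.

For small $\varepsilon>0$, take the six components $\mathcal N(0,I+S_{j\pm})$, where
$$S_{j\pm}=\pm\varepsilon(m_je^\top+em_j^\top)+j\varepsilon^{3/2}ee^\top,\qquad\pi_{j\pm}\propto\exp\Big(-\frac{j(j-1)}{12\sqrt\varepsilon}\Big).$$
For each component put $K=S(I+sS)^{-1}$. The posterior weights are proportional to $\pi\det(I+sS)^{-1/2}\exp(\frac s2z^\top Kz)$. With expectations taken under these weights, (2.1) gives
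$$u_s(z)=\tfrac12\mathbb E[K]z,\qquad Du_s(z)=\tfrac12\mathbb E[K]+\tfrac s2\operatorname{Cov}(Kz).$$
In particular $|T(z)-z|=O(\varepsilon)|z|$. So $\langle T(z),z\rangle\ge0$ when $\varepsilon$ is small.

The axis $\mathbb Re$ is invariant by symmetry, and $Ke=\pm\varepsilon m_j+j\varepsilon^{3/2}e+O(\varepsilon^2)$. The trajectory from $e/\varepsilon$ is therefore $z(s)=(1+O(\varepsilon^{3/2}))\,e/\varepsilon$. Along it, $Kz\to\pm m_j$ as $\varepsilon\to0$. The two members of pair $j$ have the same log-weight, namely
$$\frac1{\sqrt\varepsilon}\Big(\frac{sj}2-\frac{j(j-1)}{12}\Big)+O(1)$$
up to a common constant.

Thus pair $j$ dominates for $(j-1)/3<s<j/3$, and there $Du_s\to\frac s2m_jm_j^\top$ boundedly. The limiting equation has solution matrix $I+\beta n_jn_j^\top$ over that interval. It follows that $DT(e/\varepsilon)\to\operatorname{diag}(M,1)$. For small $\varepsilon$, Lemma B.1 applies and $\|S_{j\pm}\|\le\eta$. $\square$
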